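# THE MINIMAX RATE OF ONLINE ISOTONIC REGRESSION UNDER ARBITRARY QUERY BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kotłowski, Koolen and Malek (COLT 2016) introduced online isotonic regression as a game in which each point is queried once, and asked for its extension to partial orders. Anonymous (2026) found the minimax rate on every finite poset when points may be repeated without limit. We determine the rate for every finite poset $P$, every horizon $T$, and every budget allowing $m_x\in\{1,2,\dots,\infty\}$ queries of each point $x$. Under squared loss, with absolute constants,

$$R_T^*(P,m)=\Theta\Big(\min\Big\{T,\ \inf_{K\ge1}\Big[H_{P,m}(K)+\frac{T}{K^2}\Big]\Big\}\Big).$$

Here $e^{H_{P,m}(K)}$ is the effective number of monotone maps with $K+1$ levels that can be told apart from $m_x$ noisy observations of each point. At $m\equiv\infty$ it is the order polynomial, and the earlier theorem follows. For finite budgets no formula in the order polynomial is possible: two $n$-point posets with the same order polynomial can have single-pass regrets $\tilde O(n^{1/2})$ and $\Theta(n^{7/12})$. The theorem extends to bounded smooth exp-concave strongly proper losses and, with Bernoulli noise, to log loss. For the bounded losses a polynomial-time learner attains the rate under every budget.

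## 1 INTRODUCTION

Isotonic regression predicts under the sole assumption that the response is monotone in the input. In its online form a learner knows a finite poset. It is shown one point per round, predicts a label, and is compared at the end with the best monotone function. How often a point can occur depends on the application. A dose combination may be tried many times, while a document in a known corpus may be labeled once or never.

Kotłowski et al. (2016) studied the *single-pass* game, in which every point occurs exactly once. They solved it on chains up to a logarithmic factor. For general posets they suggested the number $|\mathcal F_K|$ of monotone maps with $K+1$ levels as the measure of complexity. Wang (2026) proved a formula in $|\mathcal F_K|$ on product orders. Anonymous (2026), cited below as [A], proved that with unlimited repetition the minimax regret on every finite poset has order $\min\{T,\inf_K[\log|\mathcal F_K|+T/K^2]\}$, and attained it in polynomial time.

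The adversary of [A] spends $32K^2$ consecutive rounds on one point. When repetitions are limited, the formula is therefore only an upper bound, and it can be too large by a polynomial factor.

> *What is the minimax regret on a finite poset when each point has its own limit on repetitions, and is it attainable in polynomial time?*

We give the rate for all posets, budgets and horizons, together with an efficient learner.

### 1.1 Our Results

The formula of [A] holds for every budget once $|\mathcal F_K|$ is replaced by the Shtarkov integral of $\mathcal F_K$ (Theorems 1 and 2). The rate theorems of [A] are the case $m\equiv\infty$, up to the values of the constants. The single-pass game is the case $m\equiv1$, $T=n$.

The rate is also a sum of two terms. The *design term* is the cost of the hardest $T$ queries announced in advance. The *search term* accounts for adaptivity, and counts the ideals of a randomly thinned poset. This decomposition gives explicit rates on chains (Corollary 2). We also show that the order polynomial does not determine the single-pass rate (Corollary 3). The suggestion of Kotłowski et al. thus fails in their own protocol.

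For bounded regular losses the rate is attained in polynomial time (Theorem 4). This strengthens the learning guarantee of [A] even in the unrestricted game. One learner, told neither horizon nor budget, attains the minimax rate for the largest number of repetitions that actually occurs (Theorem 5).

### 1.2 Related Work

For a design known in advance, the integral of Shtarkov (1987) gives the minimax log-loss regret. Mourtada (2023) characterized its Gaussian version by covering numbers and local widths. Our Proposition 2 follows that decomposition, with an affinity bound in the style of Haussler & Opper (1997) and an offset argument as in Rakhlin & Sridharan (2014). Such results do not cover an adversary who adaptively selects $T$ queries from a larger pool. Liu & Ding (2026) give nearly matching bounds for distinct queries on one family of two-dimensional orders.

The search in [A] uses the central element of Linial & Saks (1985). Under a budget that element may be unavailable. We use instead the entropy inequality of Gilmer (2022), iterated as in Brakensiek & Guruswami (2024). Our search term is built from an annealed entropy in the sense of Vapnik and Chervonenkis, and Lemma 6 is a sampling argument of the type introduced by Clarkson & Shor (1989).

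Aggregating local forecasters over a cover appears in Cesa-Bianchi & Lugosi (2001) and Gaillard & Gerchinovitz (2015). Our cover has exponentially many parts. To aggregate them efficiently we combine the Gumbel potential of [A] with the Lovász extension, which Hazan & Kale (2012) used for online submodular minimization.

## 2 PRELIMINARIES

**Protocol and losses.** Let $(P,\preceq)$ have $n\ge 1$ points. Write $\mathcal F_P$ for the isotonic functions $P\to[0,1]$, and $\mathcal F_K$ for those with values in $\{0,1/K,\dots,1\}$. A budget is a map $m:P\to\{1,2,\dots,\infty\}$, and always $1\le T\le|m|=\sum_xm_x$. An integer $M$ in place of $m$ denotes the constant budget.

The learner knows $P$ and $m$. In round $t$ it sees $x_t$, predicts $\hat y_t\in[0,1]$ and sees $y_t\in[0,1]$. A sequence is *admissible* if each $x$ occurs at most $m_x$ times. With $L_t(f)=\sum_{s\le t}\ell(f(x_s),y_s)$, the regret is
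$$R_T=\sum_{t\le T}\ell(\hat y_t,y_t)-\min_{\mathcal F_P}L_T .$$
The minimax regret $R_T^*=R_T^*(P,m)$ is the infimum over randomized learners of the supremum of $\mathbb ER_T$ over admissible sequences.

**Definition 1 (Regular Losses).** A loss $\ell:[0,1]^2\to[0,\Lambda]$ is *regular* if, for positive constants $\eta_0,\beta,\alpha$:

- $e^{-\eta_0\ell(\cdot,y)}$ is concave for every $y$;
- $\ell(\cdot,y)$ has a $\beta$-Lipschitz derivative $\ell'(\cdot,y)$ for every $y$;
- $\ell$ is *strongly proper*: $\mathbb E_{Y\sim\mathrm{Ber}(\mu)}[\ell(v,Y)-\ell(\mu,Y)]\ge\alpha(v-\mu)^2$ for $\mu\in[\frac14,\frac34]$ and $v\in[0,1]$.

These are the conditions of [A], and squared loss satisfies them. The symbols $\lesssim$, $O$ and $\Theta$ hide constants depending only on $(\alpha,\eta_0,\beta,\Lambda)$. They are absolute for squared loss and log loss.

Since $|\ell'|\le\Lambda+\beta$, we may decrease $\eta_0$ so that $\eta_0|\ell'|\le\frac12$. For $g=\ell'(p,y)$ and $0<\eta\le\eta_0$, the tangent inequality and $\log(1+s)\le s-s^2/4$ for $|s|\le\frac12$ give

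$$e^{\eta(\ell(p,y)-\ell(v,y))}\le1+\eta g(p-v),\qquad \ell(p,y)-\ell(v,y)\le g(p-v)-\tfrac{\eta_0}{4}g^2(p-v)^2.\tag{1}$$

Rounding with a common random shift [A, Lemma 2] gives

$$\min_{\mathcal F_K}L_t\le\min_{\mathcal F_P}L_t+\beta t/(8K^2).\tag{2}$$

**Definition 2 (Noisy Order Polynomial).** For finite $m$, with zero entries allowed, and a nonempty compact class $\mathcal G\subseteq[0,1]^P$, put

$$\phi_f^m(z)=\prod_{x\in P}\prod_{i\le m_x}\tfrac12e^{-|z_{x,i}-f(x)|},\qquad \Omega_m(\mathcal G)=\int_{\mathbb R^{|m|}}\max_{f\in\mathcal G}\phi^m_f(z)\,dz.$$

If $m$ has infinite entries, take the supremum over finite $m'\le m$. Define

$$H_{P,m}(K)=\log\Omega_m(\mathcal F_K),\qquad r_{P,m}(T)=\min\Big\{T,\inf_{K\ge1}\big[H_{P,m}(K)+T/K^2\big]\Big\}.$$

**Ideals.** For a finite poset $Q$, let $\mathcal J(Q)$ be its set of ideals (downward closed sets) and $w(Q)$ its width. Write ${\downarrow}A$ and ${\uparrow}A$ for the down-closure and up-closure of $A$. An ideal is determined by the antichain of its maximal elements, and every antichain arises this way. In particular $2^{w(Q)}\le|\mathcal J(Q)|$.

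Following [A], order the *cells* of $Q_K=P\times\{1,\dots,K\}$ by $(x,j)\le(x',j')$ when $x'\preceq x$ and $j\le j'$. The *column* of $x$ consists of its $K$ cells. The map $f\mapsto I_f=\{(x,j):f(x)\ge j/K\}$ is a bijection from $\mathcal F_K$ onto $\mathcal J(Q_K)$.

**Definition 3 (Anchors and Brackets).** The *anchor set* $S=S_K\subseteq Q_K$ contains each cell $q=(x,j)$ independently with probability $\rho_q=\min\{1,m_x/K^2\}$. Put
$$Z_K=\mathbb E|\mathcal J(S)|=\sum_{A\text{ antichain of }Q_K}\ \prod_{q\in A}\rho_q .$$
The *bracket* of $J\in\mathcal J(S)$ is the polytope
$$\mathcal B_J=\Big\{f\in\mathcal F_P:\ f(x)\ge\tfrac jK\text{ for }(x,j)\in J,\quad f(x)\le\tfrac{j-1}K\text{ for }(x,j)\in S\setminus J\Big\}.$$
Its *free cells* form the set $U_J=Q_K\setminus({\downarrow}J\cup{\uparrow}(S\setminus J))$.

The bracket $\mathcal B_J$ contains every $f\in\mathcal F_K$ with $I_f\cap S=J$. So the brackets are nonempty and cover $\mathcal F_K$. The defining inequalities extend by monotonicity to ${\downarrow}J$ and ${\uparrow}(S\setminus J)$. Hence all members of $\mathcal B_J$ agree at a point whose column has no free cell.

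## 3 MINIMAX RATES

This section states the rates and outlines the lower bound. The proofs are in Appendices B and C. The search term and the design term are

$$\Sigma_T=\max_{K\in\{1,4,16,\dots\}}\min\Big\{\log Z_K,\frac T{K^2}\Big\},\qquad D_T=\max_{m'\le m,\ |m'|=T}\log\Omega_{m'}(\mathcal F_P).$$

**Theorem 1 (Minimax Rate under a Budget).** *For every regular loss, finite poset $P$, budget $m$ and horizon $T\le|m|$,*
$$R_T^*(P,m)=\Theta\big(r_{P,m}(T)\big)=\Theta(\Sigma_T+D_T).$$

For log loss, define $\Omega^{\rm Ber}_m$ as in Definition 2, with $\mathrm{Ber}(f(x))$ observations and a sum over $\{0,1\}^{|m|}$. Let $\mathcal F_K^{\rm arc}$ be the isotonic functions with values in $\{\sin^2\frac{(2j+1)\pi}{4K+4}:0\le j\le K\}$.

**Theorem 2 (Minimax Rate under Log Loss).** *For log loss and every $P$, $m$ and $T\le|m|$,*
$$R_T^*(P,m)=\Theta\Big(\min\Big\{T,\inf_{K\ge1}\big[\log\Omega^{\rm Ber}_m(\mathcal F^{\rm arc}_K)+T/K^2\big]\Big\}\Big).$$

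At $m\equiv\infty$ both Shtarkov integrals equal $|\mathcal F_K|$ (Lemma 1), which recovers the rates of [A]. The following corollaries concern squared loss.

**Corollary 1 (Single Pass).** *On every poset with $n$ points,*
$$R_n^*(P,1)=\Theta\Big(\log\Big[2^{-n}\int_{\mathbb R^P}e^{-\mathrm{dist}_{\ell_1}(z,\mathcal F_P)}dz\Big]\Big).$$

**Corollary 2 (The Chain).** *Let $P$ be a chain of $n$ points and put $B=\min\{nM,n^3\}$. For $\log(eB)\le T\le B$,*
$$R_T^*(P,M)=\Theta\big(T^{1/3}\log^{2/3}(eB/T)\big).$$

**Corollary 3 (Equal Order Polynomials).** *For infinitely many $n$ there are $n$-point posets $P,P'$ with the same order polynomial such that*
$$R_n^*(P,1)=O(n^{1/2}\log^{3/2}n),\qquad R_n^*(P',1)=\Theta(n^{7/12}).$$

*Sketch of the lower bound.* The adversary draws a hidden ideal from the law that maximizes the entropy of its trace on a random anchor set. It then queries any available point whose level has non-negligible posterior variance. Suppose it runs out of such points early. The exhausted points have already paid, in regret, for the entropy left in their columns. In the other columns every cell is almost decided. Those columns carry little entropy, because otherwise a union or intersection of posterior samples would beat the maximizing law. A recursion over resolutions then gives $R_T^*\gtrsim\Sigma_T$.

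A fixed sequence gives $R_T^*\gtrsim D_T$. Finally, at a suitable resolution there are $e^{O(\Sigma_T)}$ brackets, and each leaves a total budget of $O(T)$ undetermined. Hence $H_{P,m}(K)\lesssim\Sigma_T+D_T$.

## 4 A POLYNOMIAL-TIME LEARNER

The class $\mathcal F_K$ is not convex, but each bracket is. Section 4.1 gives a forecaster for one bracket, Section 4.2 aggregates all brackets implicitly, and Section 4.3 removes the knowledge of the budget. The proofs are in Appendix D.

The loss is regular and $\eta=\eta_0/64$. Given a horizon $T$, we replace $m_x$ by $\min\{m_x,T\}$, which does not change the game.

### 4.1 A Forecaster for Each Bracket

Let $m^t$ be the budget remaining before round $t$. Put $k_1(v)=(1+v)/3$ and $k_0=1-k_1$. For a class $\mathcal G$ and $b\in\{0,1\}$ define

$$W_t=\int\max_{f\in\mathcal G}e^{-\eta L_{t-1}(f)}\phi_f^{m^t}(z)\,dz,\qquad A_t^b=\int\max_{f\in\mathcal G}k_b(f(x_t))\,e^{-\eta L_{t-1}(f)}\phi_f^{m^{t+1}}(z)\,dz.$$

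The forecaster predicts the solution $p_t$ of $k_1(p_t)=A_t^1/(A_t^0+A_t^1)$. For $\mathcal G=\mathcal B_J$ we write $p_t(J)$ for this prediction and $G_t(J)$ for $\log W_t$. Lemma 7 shows that $G_t$ is supermodular and that $p_t$ is nondecreasing in $J$.

### 4.2 Monotone Stability

We use the resolution-one potential of [A] on the poset $S$. Partition $S$ into $w(S)$ chains $\mathcal C_i$, and let $\xi_{i,k}$ be independent centered standard Gumbel variables. For $\theta\in\mathbb R^S$, with $\theta(J)=\sum_{q\in J}\theta_q$, put
$$\Phi(\theta)=\mathbb E\max_{J\in\mathcal J(S)}\Big[\theta(J)+\sum_i\xi_{i,|J\cap\mathcal C_i|}\Big].$$
By [A, Lemmas 14 and 17], $\Phi$ is convex and continuously differentiable, $\nabla\Phi$ is the expected indicator of the maximizer, and
$$\Phi(\theta)\ge\max_J\theta(J),\qquad\Phi(0)\le3\log|\mathcal J(S)|.\tag{3}$$
A maximizer is found by one minimum cut [A, Appendix D].

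Let $\mathcal O$ be the polytope of order-reversing maps $S\to[0,1]$. For $v\in\mathcal O$, let $J_v=\{q:v_q>\tau\}$ with $\tau$ uniform on $[0,1)$. The Lovász extension of a function $G$ on $\mathcal J(S)$ is $\widehat G(v)=\mathbb EG(J_v)$. Define
$$\Psi(v)=\inf_\theta[\Phi(\theta)-\langle\theta,v\rangle],\qquad\Delta(\theta,v)=\Phi(\theta)-\langle\theta,v\rangle-\Psi(v).$$
By (3), $0\le\Psi\le\Phi(0)$ on $\mathcal O$.

The Gibbs domination of [A] controls a prediction that depends on one column. Our prediction $p_t(J)$ may depend on every anchor, so we need an inequality that uses only monotonicity.

**Theorem 3 (Monotone Stability).** *Let $p:\mathcal J(S)\to[0,1]$ be nondecreasing, let $\theta\in\mathbb R^S$, and put $c=\widehat p(\nabla\Phi(\theta))$. For all $v\in\mathcal O$ and $|\lambda|\le\frac14$,*
$$\lambda\big(\widehat p(v)-c\big)\le2\Delta(\theta,v)+8\lambda^2\,\mathbb E\big(p(J_v)-c\big)^2.$$

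In round $t$, the *bracket learner* finds a $\theta_t$ that minimizes
$$\Upsilon_t(\theta)=\Phi(\theta)+\max_J[G_t(J)-\theta(J)]$$
to within $1/T$, and predicts $\hat y_t=\widehat p_t(\nabla\Phi(\theta_t))$. Aggregating bracket learners over resolutions gives the rate.

**Theorem 4 (Polynomial-Time Learning).** *Fix a regular loss. Given $P$, $m$, $T\le|m|$ and $\delta\in(0,1)$, there is a learner with running time polynomial in $n$, $T$, $\log(1/\delta)$ and the input bit lengths that has the following guarantee. Against every admissible non-anticipating adversary, with probability at least $1-\delta$,*
$$R_t\lesssim R_t^*(P,m)\qquad\text{for all }t\le T.$$

As in [A], the loss is accessed through an oracle that evaluates it to any precision in polynomial time. Taking $\delta\le1/T$ gives the same bound in expectation.

### 4.3 The Budget-Free Learner

In the unrestricted game, let $M_T$ be the largest number of times any point occurs in the first $T$ rounds.

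**Theorem 5 (Adaptation to Repetitions).** *Fix a regular loss. There is a learner that is given only $P$ and $\delta$, whose time in round $t$ is polynomial in $n$, $t$, $\log(1/\delta)$ and the input bit lengths, and for which, with probability at least $1-\delta$,*
$$R_T\lesssim r_{P,M_T}(T)\qquad\text{for all }T\ge1.$$

Since $r_{P,M}\le r_{P,\infty}$, this bound is never of larger order than that of [A, Theorem 4]. On a single pass over the poset $P$ of Corollary 3 it is smaller by a factor of at least $n^{1/12-o(1)}$.

## 5 DISCUSSION

Under every budget, the regret has two sources: locating the comparator among the ideals of a random set of anchors, and predicting on a known design of size $T$. With unlimited repetition every cell is an anchor, and the search term alone gives the rate. In a single pass the design term alone gives it.

We have not optimized the constants, and at $m\equiv\infty$ they are worse than those of [A]. Our learner uses log-concave integration, so its polynomial running time has high degree. For log loss with finite budgets we determine the rate but do not give an efficient learner.

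## A TOOLS

This part collects the properties of Shtarkov integrals, the guarantee of the forecaster, and a Bayesian lower bound. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information and $h$ for binary entropy, all in nats.

**Lemma 1 (Shtarkov Integrals).** *Both $\Omega$ and $\Omega^{\rm Ber}$ satisfy the following.*

- *(a) $\Omega_m(\mathcal G)\ge1$, and $\Omega_m$ is monotone and subadditive in the class.*
- *(b) $\Omega_m(\mathcal G)\le\Omega_{m+m'}(\mathcal G)\le\Omega_m(\mathcal G)\Omega_{m'}(\mathcal G)$.*
- *(c) If all members of $\mathcal G$ agree at $x$, then $\Omega_m(\mathcal G)$ does not depend on $m_x$.*
- *(d) If $\mathcal G$ is finite, then $\Omega_\infty(\mathcal G)=|\mathcal G|$.*

*Proof.* Part (a) follows from the definition. In (b), the first inequality moves the maximum outside the integral over the extra observations, and the second maximizes the two factors separately. In (c), the common factor integrates to one. For (d), $\Omega_m(\mathcal G)$ is the sum over $f\in\mathcal G$ of the probability under $f$ that maximum likelihood, with a fixed rule for ties, returns $f$. Each probability tends to one as all $m_x\to\infty$, by the law of large numbers. □

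**Lemma 2 (The Forecaster).** *For finite $m$ and every nonempty compact $\mathcal G\subseteq[0,1]^P$, the forecaster of Section 4.1 satisfies $p_t\in[0,1]$ and*
$$W_{t+1}\le e^{-\eta\ell(p_t,y_t)}W_t .$$
*Its regret against $\mathcal G$ is at most $\eta^{-1}\log\Omega_m(\mathcal G)$ at every prefix.*

*Proof.* One Laplace observation simulates a coin of bias $k_1(v)$, and that coin pays for one round. Since $k_1/k_0\in[\frac12,2]$ on $[0,1]$, also $A_t^1/A_t^0\in[\frac12,2]$. This gives $p_t\in[0,1]$.

Let $\chi(z)$ equal $0$ for $z<0$, equal $(1+z)/3$ on $[0,1]$, and equal $1$ for $z>1$. A Laplace variable centered at $v\in[0,1]$ has conditional mean $-1$ given $z<0$, and $2$ given $z>1$. Hence $\mathbb E\chi(z)=k_1(v)$ and $\mathbb E[1-\chi(z)]=k_0(v)$. Substitute these identities into $A_t^1$ and $A_t^0$ and move the maximum inside the new integral. The result is $A_t^0+A_t^1\le W_t$.

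The affine function $l(v)=1+\eta\ell'(p_t,y_t)(p_t-v)$ is nonnegative on $[-1,2]$, and $l=l(2)k_1+l(-1)k_0$. By (1),
$$e^{\eta\ell(p_t,y_t)}W_{t+1}\le l(2)A_t^1+l(-1)A_t^0=(A_t^0+A_t^1)\,l(p_t)\le W_t.$$
The regret bound follows from $W_1=\Omega_m(\mathcal G)$ and $W_{t+1}\ge\max_{\mathcal G}e^{-\eta L_t}$. □

**Lemma 3 (Regret from Posterior Variance).** *Let $\ell$ be strongly proper. Draw $f$ from a finitely supported law on $\mathcal F_P$. Choose each $x_t$ admissibly as a function of $y_{<t}$, and draw $y_t\sim\mathrm{Ber}(\frac14+\frac12f(x_t))$. Put $\Gamma=\mathbb E\sum_{t\le T}\mathrm{Var}(f(x_t)\mid y_{<t})$. Then*
$$\Gamma\le4R_T^*/\alpha,\qquad\mathsf I(f;y_{\le T})\le4\Gamma/3.$$
*In particular $R_T^*\ge\alpha/16$.*

*Proof.* We use the two one-round estimates of [A, Lemma 7]. The sequence does not depend on the learner, so it can be drawn before play. The function $\mu=\frac14+\frac12f$ is isotonic. The expected excess loss over $\mu$ in round $t$ is at least
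$$\alpha\,\mathbb E(\hat y_t-\mu(x_t))^2\ge\tfrac\alpha4\,\mathbb E\,\mathrm{Var}(f(x_t)\mid y_{<t}).$$
The information gained in round $t$ is the expected divergence from $\mathrm{Ber}(\mu(x_t))$ to the Bernoulli law with the posterior mean. On $[\frac14,\frac34]$ this divergence is at most $\frac{16}3$ times the squared difference of the means. Summing over $t$ gives both bounds. For the last claim, take $f$ uniform on the constants $0$ and $1$. □

## B MINIMAX RATES

This part proves Theorems 1 and 2. Propositions 1 and 2 bound the two terms by the regret, and Lemma 6 bounds the rate by the two terms.

For a law $\pi$ on $\mathcal J(Q_K)$, let $\mathcal E(\pi)=\mathbb E_S\,\mathsf H_{I\sim\pi}(I\cap S)$, where the entropy is computed with $S$ fixed. The *erasure capacity* is $E_K=\max_\pi\mathcal E(\pi)$.

Theorem 1 of Gilmer (2022) states the following. If $X,X'$ are independent, identically distributed subsets of a finite set, and each element lies in $X$ with probability at most $0.01$, then $\mathsf H(X\cup X')\ge1.26\,\mathsf H(X)$. Put $\gamma=10^{-5}$. Since $256\cdot2\gamma<0.01$ and $1.26^9>8$, nine applications give

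$$\mathsf H(X^1\cup\dots\cup X^{512})\ge8\,\mathsf H(X)\tag{4}$$

for independent copies of any random set $X$ whose marginals are at most $2\gamma$.

**Lemma 4 (Search under a Budget).** *For a strongly proper loss and every $K\ge1$, $\ \min\{E_K,T/K^2\}\lesssim R_T^*$.*

*Proof.* The adversary queries uncertain points while it can, and (4) bounds the entropy that remains. Draw $f\in\mathcal F_K$ so that the law of $I=I_f$ attains $E_K$, and put $F=Kf$. Generate labels as in Lemma 3.

In each round, query a point with remaining budget and $\mathrm{Var}(F(x)\mid y_{<t})\ge\gamma$, chosen by a fixed rule. Let $\sigma\le T$ be the number of rounds played before this is first impossible. After that, query arbitrary admissible points. With $v_t=\mathrm{Var}(F(x_t)\mid y_{<t})$,
$$\gamma\,\mathbb E\sigma\le\mathbb E\sum_{t\le\sigma}v_t\le K^2\Gamma.\tag{5}$$
If $\mathbb P(\sigma=T)\ge\frac14$, then $\Gamma\ge\gamma T/(4K^2)$, and Lemma 3 finishes the proof. Assume from now on that $\mathbb P(\sigma=T)<\frac14$.

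Let $\pi'$ be the posterior law of $I$ given $y_1,\dots,y_\sigma$. For each fixed $S$, this conditioning lowers the entropy of $I\cap S$ by at most $\mathsf I(f;y_{\le T})$ on average. Also $\mathcal E(\pi')\le E_K$ always. Therefore
$$E_K\le\tfrac43\Gamma+\tfrac14E_K+\mathbb E\big[\mathbf 1\{\sigma<T\}\,\mathcal E(\pi')\big].\tag{6}$$
Fix a transcript with $\sigma<T$. We bound $\mathcal E(\pi')$ by subadditivity of entropy over two groups of columns.

*Points with remaining budget.* For a cell $q=(x,j)$ of such a point, $\mathbf 1\{q\in I\}$ is a $1$-Lipschitz function of the integer $F(x)$. Its variance under $\pi'$ is therefore below $\gamma$, so $\pi'(q\in I)$ is within $2\gamma$ of $0$ or of $1$. Split the anchors in these columns accordingly into $S^0$ and $S^1$.

Let $I^\cup$ and $I^\cap$ be the union and intersection of $512$ independent samples from $\pi'$. Applying (4) to $I\cap S^0$ and to $S^1\setminus I$ gives
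$$\mathsf H(I\cap S^0)+\mathsf H(I\cap S^1)\le\tfrac18\big[\mathsf H(I^\cup\cap S)+\mathsf H(I^\cap\cap S)\big].$$
Both $I^\cup$ and $I^\cap$ are random ideals whose laws do not depend on $S$. The average of the right side over $S$ is thus at most $E_K/4$.

*Exhausted points.* Such a point $x$ has been queried $m_x$ times, and each of its cells is an anchor with probability at most $m_x/K^2$. These columns therefore contribute at most
$$K^{-2}\sum_{t\le\sigma}\sum_{j\le K}h\big(\pi'(F(x_t)\ge j)\big).\tag{7}$$
The event $\{t\le\sigma\}$ and the point $x_t$ are determined by $y_{<t}$. By concavity of $h$, replacing $\pi'$ in the $t$-th term by the posterior given $y_{<t}$ can only increase the expectation of (7).

Any integer variable $X$ with mean $\mu$ and variance $v$ satisfies $\sum_jh(\mathbb P(X\ge j))\le2v+4$. To see this, put $d_j=|j-\frac12-\mu|$. Let $e_j$ be $\mathbb P(X\ge j)$ if $j-\frac12\ge\mu$, and $\mathbb P(X<j)$ otherwise. Then $h(e_j)\le d_je_j+\log(1+e^{-d_j})$, and
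$$\sum_jd_je_j\le\mathbb E\big[|X-\mu|(|X-\mu|+1)\big]\le2v+\tfrac14,\qquad\sum_je^{-d_j}\le\frac2{1-e^{-1}}<3.2.$$
By (5), the expectation of (7) is now at most $(2+4/\gamma)\Gamma$. Substituting both contributions into (6) gives $\frac12E_K\le(\frac{10}3+\frac4\gamma)\Gamma\lesssim R_T^*$. □

**Lemma 5 (From Capacity to Counting).** *We have $\log Z_1=E_1$. If $4$ divides $K$, then*
$$\log Z_K\le16E_K+\tfrac34\log Z_{K/4}.$$

*Proof.* We observe a suitably weighted random ideal on sixteen anchor sets. At $K=1$ every cell is an anchor, which gives the first claim.

For the second, let $\pi(I)=Z_K^{-1}\prod_{q\in\max I}\rho_q$, where $\max I$ is the set of maximal elements. Let $S'$ be the union of $16$ independent copies of $S$, independent of $I\sim\pi$. By subadditivity, $\mathsf H(I\cap S'\mid S')\le16E_K$.

Put $J=I\cap S'$ and $U=Q_K\setminus({\downarrow}J\cup{\uparrow}(S'\setminus J))$. Every ideal $I'$ with $I'\cap S'=J$ equals ${\downarrow}J\cup{\downarrow}(U\cap\max I')$, so it is determined by $U\cap\max I'$. Since $\rho_q\le1$, these ideals have total $\pi$-mass at most $Z_K^{-1}\prod_{q\in U}(1+\rho_q)$. Hence
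$$16E_K\ge\log Z_K-\mathbb E\sum_{q\in U}\rho_q.\tag{8}$$

Fix $I$. A cell $q\in I$ lies in $U$ exactly when $S'$ misses $I\cap{\uparrow}q$. It is maximal in $I\cap S'$ exactly when $S'$ meets $I\cap{\uparrow}q$ in $q$ alone. Since $1-(1-\rho)^{16}\ge16\rho(1-\rho)^{16}$, the second event has probability at least $16\rho_q\mathbb P(q\in U)$. The same holds for $q\notin I$ and the minimal elements of $S'\setminus I$. Both sets of extremal elements are antichains, so
$$16\,\mathbb E\sum_{q\in U}\rho_q\le2\,\mathbb Ew(S').$$

Cut the levels into four consecutive blocks, each a copy of $Q_{K/4}$. Cells enter $S'$ independently, with probabilities at most $\min\{1,m_x/(K/4)^2\}$. Width is monotone and subadditive, so
$$\mathbb Ew(S')\le4\,\mathbb Ew(S_{K/4})\le4\log_2Z_{K/4}.$$
The last term of (8) is therefore at most $\log Z_{K/4}/(2\log2)\le\frac34\log Z_{K/4}$. □

**Proposition 1 (The Search Term).** *For a strongly proper loss, $\log(1+T)\lesssim\Sigma_T\lesssim R_T^*$.*

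*Proof.* Induction with Lemma 5 gives $\log Z_K\le64\max_{K'\le K}E_{K'}$ for powers of four. Since $T/K^2\le T/K'^2$ when $K'\le K$, Lemma 4 gives the second inequality.

For the first, take the largest power of four $K\le T^{1/4}$. Then $T/K^2\ge\sqrt T$, and
$$Z_K\ge1+\sum_q\rho_q\ge1+K\min\{1,|m|/K^2\}=1+K.\qquad\square$$

**Proposition 2 (The Design Term).** *For a regular loss, $D_T\lesssim R_T^*$.*

*Proof.* We bound the Shtarkov integral by a covering number and a local width, and then bound each by the regret. Fix $m'\le m$ with $|m'|=T$, and a sequence $x_1,\dots,x_T$ with counts $m'$. Put $\|f\|^2=\sum_tf(x_t)^2$. Let $\mathcal N(r)$ be the least size of an $r$-net of $\mathcal F_P$ with centers in $\mathcal F_P$. For independent uniform signs $\epsilon_t$, define
$$X_{f_0}=\max_{f\in\mathcal F_P,\ \|f-f_0\|\le r}\ \sum_t\epsilon_t(f-f_0)(x_t),\qquad\omega(r)=\sup_{f_0\in\mathcal F_P}\mathbb EX_{f_0}.$$

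Since $|z|-|z-d|\le d\,\mathrm{sign}(z)$, the ball around $f_0$ has Shtarkov integral at most $\mathbb Ee^{X_{f_0}}$. The variable $X_{f_0}$ is a convex $r$-Lipschitz function of the signs. It therefore satisfies $\mathbb P(X_{f_0}>\mathbb EX_{f_0}+s)\le e^{-s^2/(8r^2)}$ (Boucheron et al., 2013, Theorem 6.10). Integrating this tail and using Lemma 1(a), we get for $r\ge1$
$$\log\Omega_{m'}(\mathcal F_P)\le\log\mathcal N(r)+\omega(r)+4r^2.\tag{9}$$

*The covering number.* Put $N=\lfloor4e^{16R_T^*/(3\alpha)}\rfloor+1$ and $r^2=8\log N$. Suppose $f_1,\dots,f_N\in\mathcal F_P$ have pairwise distances above $r$. Draw $f$ uniformly among them and generate labels as in Lemma 3. Let $\nu_i$ be the law of the labels under $f_i$, and $\bar\nu$ the average of these laws.

The affinity of $\mathrm{Ber}(a)$ and $\mathrm{Ber}(b)$ is at most $e^{-(a-b)^2/2}$. Hence $\sum_y\sqrt{\nu_i(y)\nu_k(y)}\le e^{-r^2/8}=1/N$ for $i\ne k$. By Jensen's inequality and subadditivity of the square root,
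$$\mathsf I(f;y_{\le T})\ge-2\log\Big(\frac1N\sum_{i,y}\sqrt{\nu_i\bar\nu}\Big)\ge-2\log\Big(N^{-3/2}\sum_{i,k,y}\sqrt{\nu_i\nu_k}\Big)\ge\log\frac N4.$$
This contradicts Lemma 3. So $\mathcal N(r)<N$, and both $\log\mathcal N(r)$ and $r^2$ are $O(1+R_T^*)=O(R_T^*)$.

*The local width.* Put $\kappa(s)=\ell'(s,0)-\ell'(s,1)$. For $s\in[\frac14,\frac34]$, properness makes $s$ a stationary point of the expected loss under $\mathrm{Ber}(s)$. This gives $\ell'(s,y)=\kappa(s)(s-y)$ for $y\in\{0,1\}$. For $\mu,v$ in this interval, strong properness reads
$$\int_\mu^v\kappa(s)(s-\mu)\,ds\ge\alpha(v-\mu)^2 .$$
Letting $v\to\mu$ gives $\kappa(\mu)\ge2\alpha$.

Fix $f_0$ and put $\mu_t=\frac14+\frac12f_0(x_t)$. Given the signs, draw independent labels $y_t\sim\mathrm{Ber}(\mu_t+\epsilon_t\alpha/(2\kappa(\mu_t)))$. Unconditionally the labels are independent $\mathrm{Ber}(\mu_t)$, so every learner has expected loss at least $\sum_t\mathbb E\ell(\mu_t,y_t)$.

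By smoothness, for $\|f-f_0\|\le r$ the comparator $\frac14+\frac12f$ improves on the predictions $\mu_t$ by at least
$$-\tfrac12\sum_t\ell'(\mu_t,y_t)(f-f_0)(x_t)-\beta r^2/8.$$
Moreover $\mathbb E[-\ell'(\mu_t,y_t)\mid\epsilon]=\alpha\epsilon_t/2$. Take $f$ to be the maximizer in $X_{f_0}$, which depends only on the signs. Then $R_T^*\ge\frac\alpha4\mathbb EX_{f_0}-\beta r^2/8$. Thus $\omega(r)\lesssim R_T^*$, and (9) completes the proof. □

**Lemma 6 (Thin Brackets).** *Suppose $\Sigma_T<T$, and let $K$ be the largest power of four with $T/K^2>\Sigma_T$. Then*
$$T/K^2\le16\Sigma_T,\qquad\mathbb E\log|\mathcal J(S)|\le\Sigma_T,\qquad\mathbb E\max_J\log\Omega_m(\mathcal B_J)\le3D_T.$$

*Proof.* A set of cells with a large total budget is unlikely to contain no anchor. The first bound follows from the maximality of $K$. The definition of $\Sigma_T$ forces $\log Z_K\le\Sigma_T$, and Jensen's inequality gives the second bound.

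For the third, write $m(U)=\sum_{(x,j)\in U}m_x$. Each $J\in\mathcal J(S)$ is determined by the disjoint antichains $A=\max J$ and $B=\min(S\setminus J)$. Its free set is $U=Q_K\setminus({\downarrow}A\cup{\uparrow}B)$. A given pair $(A,B)$ can occur only if $S$ contains $A\cup B$ and misses $U$. This has probability at most $e^{-m(U)/K^2}\prod_{q\in A\cup B}\rho_q$. Summing over the pairs that can occur gives
$$\mathbb E\sum_Je^{m(U_J)/K^2}\le Z_K^2,\qquad\text{so}\qquad\mathbb E\max_Jm(U_J)\le2K^2\log Z_K\le2T.$$

By Lemma 1(c), only points with a free cell affect $\Omega_m(\mathcal B_J)$. Their budgets total at most $m(U_J)$. Split these budgets into parts of size at most $T$. Lemma 1(a,b) then gives $\log\Omega_m(\mathcal B_J)\le(1+m(U_J)/T)D_T$. □

*Proof of Theorem 1.* Apply Lemma 2 to $\mathcal F_K$ with the budgets truncated at $T$, and add (2). This gives $R_T^*\le H_{P,m}(K)/\eta+\beta T/(8K^2)$ for every $K$. Also $R_T^*\le\Lambda T$. Hence $R_T^*\lesssim r_{P,m}(T)$.

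Next we show $r_{P,m}(T)\le17\Sigma_T+3D_T$. This is clear if $\Sigma_T=T$. Otherwise take $K$ from Lemma 6. The brackets cover $\mathcal F_K$, so for every $S$
$$H_{P,m}(K)\le\log|\mathcal J(S)|+\max_J\log\Omega_m(\mathcal B_J).$$
Taking expectations and adding $T/K^2\le16\Sigma_T$ proves the claim.

Finally, $\Sigma_T+D_T\lesssim R_T^*$ by Propositions 1 and 2. □

*Proof of Theorem 2.* For the upper bound, truncate the budgets at $T$. Define $W_t$ and $A_t^b$ for the class $\mathcal F_K^{\rm arc}$ with Bernoulli observations, $\eta=1$, $k_1(v)=v$ and $k_0(v)=1-v$. Then $A_t^0+A_t^1=W_t$. Predict $p_t=A_t^1/W_t$. By Hölder's inequality,
$$W_{t+1}\le(A_t^1)^{y_t}(A_t^0)^{1-y_t}=e^{-\ell(p_t,y_t)}W_t.$$
So the regret against $\mathcal F_K^{\rm arc}$ is at most $\log\Omega_m^{\rm Ber}(\mathcal F_K^{\rm arc})$. By [A, Lemmas 9 and 10], the best member of $\mathcal F_K^{\rm arc}$ loses at most $6T/K^2$ more than the best member of $\mathcal F_P$. The constant prediction $\frac12$ gives the bound $T\log2$.

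For the lower bound, log loss is strongly proper by Pinsker's inequality, so $\Sigma_T\lesssim R_T^*$. Define $D_T^{\rm Ber}$ with $\Omega^{\rm Ber}$ in place of $\Omega$. On a fixed sequence with counts $m'$, draw the binary label vector with probability $e^{-\min L_T}/\Omega_{m'}^{\rm Ber}(\mathcal F_P)$. Every learner's expected loss is at least the entropy of this law, which is $\mathbb E\min L_T+\log\Omega_{m'}^{\rm Ber}(\mathcal F_P)$. Hence $D_T^{\rm Ber}\le R_T^*$.

Let $\psi:[0,1]\to[0,1]$ be increasing and map $j/K$ to the $j$-th level of $\mathcal F_K^{\rm arc}$. The classes $\psi\circ\mathcal B_J\subseteq\mathcal F_P$ cover $\mathcal F_K^{\rm arc}$. The proof of Lemma 6 uses $\Omega$ only through Lemma 1, so it applies to these classes and to $\Omega^{\rm Ber}$. As before, the stated rate is at most $17\Sigma_T+3D_T^{\rm Ber}$. □

## C FAMILIES

*Proof of Corollary 1.* The expression in square brackets is $\Omega_1(\mathcal F_P)$, and its logarithm is $D_n$. Apply Lemma 2 to $\mathcal F_P$ for the upper bound, and Proposition 2 for the lower bound. □

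*Proof of Corollary 2.* We compute the search term and show that it dominates. Put $\rho=\min\{1,M/K^2\}$ and $\nu=n\rho$. On a chain, $Z_K=\sum_k\binom nk\binom Kk\rho^k$. If $K^3\le B$, then $(B/K^3)^{1/3}\le\nu/K\le B/K^3$. The bounds $(n/k)^k\le\binom nk\le n^k/k!$ give
$$(1+\nu/K)^K\le Z_K\le(2e\nu/K)^K.$$
Hence $\log Z_K=\Theta(K\log(eB/K^3))$ for $K^3\le B$.

Let $\bar K\in[1,B^{1/3}]$ solve $\bar K^3\log(eB/\bar K^3)=T$. For $K\le\bar K$ we have $\log Z_K\lesssim T/\bar K^2$, and for $K\ge\bar K$ we have $T/K^2\le T/\bar K^2$. The power of four in $(\bar K/4,\bar K]$ attains this order. Therefore
$$\Sigma_T=\Theta(T/\bar K^2)=\Theta\big(T^{1/3}\log^{2/3}(eB/T)\big).$$

On any $T$ points of a chain, repetitions allowed, $\log\mathcal N(r)\lesssim\sqrt T/r$ (van der Vaart & Wellner, 1996, Theorem 2.7.5). Dudley's entropy integral gives $\omega(r)\lesssim T^{1/4}r^{1/2}$. Inequality (9) at $r=T^{1/6}$ now yields $D_T\lesssim T^{1/3}$. □

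*Proof of Corollary 3.* A product formula pairs a grid with a union of chains. Let $C_l$ be a chain of $l$ points, and put $a=8^k$ and $b=32^k$. Define the disjoint unions
$$P=(C_a\times C_b)\sqcup C_1\sqcup\dots\sqcup C_{a-1},\qquad P'=C_b\sqcup\dots\sqcup C_{a+b-1}.$$
Both have $n=ab+\binom a2=\Theta(2^{8k})$ points. The chain $C_l$ has $c_l=\binom{K+l}l$ monotone maps into $K+1$ levels. By MacMahon's formula for boxed plane partitions, $C_a\times C_b$ has
$$\prod_{i\le a}\prod_{j\le b}\frac{K+i+j-1}{i+j-1}=\prod_{i\le a}\frac{c_{b+i-1}}{c_{i-1}}$$
such maps. The order polynomials of $P$ and $P'$ therefore agree.

The quantity $\log\Omega_1(\mathcal F_P)$ is additive over disjoint unions. On $C_l$ it is $\Theta(l^{1/3})$, by Corollaries 1 and 2. Hence $R_n^*(P',1)=\Theta(ab^{1/3})=\Theta(n^{7/12})$. The chains of $P$ contribute $O(a^{4/3})=O(\sqrt n)$. By Corollary 1 it remains to bound the single-pass regret on the grid.

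We use random playout (Cesa-Bianchi & Shamir, 2011). With $g_s=\hat y_s-y_s$ and uniform signs $\epsilon_x$, let
$$\psi_t(g)=\mathbb E\max_f\Big[\sum_{x\notin\{x_1,\dots,x_t\}}\epsilon_xf(x)-\sum_{s<t}g_sf(x_s)-gf(x_t)\Big].$$
Predict $\hat y_t=\frac12(\psi_t(-1)-\psi_t(1))\in[0,1]$. The convex function $g\hat y_t+\psi_t(g)$ equals $\frac12(\psi_t(1)+\psi_t(-1))$ at $g=\pm1$. That value is $\psi_{t-1}(g_{t-1})$, or $\mathbb E\max_f\langle\epsilon,f\rangle$ when $t=1$. Telescoping and convexity of the loss bound the regret by $2\mathbb E\max_f\langle\epsilon,f\rangle$. This maximum is attained at the indicator of an upward closed set.

For $0\le d\le3k$, cut the grid into $2^d\times2^d$ equal boxes. An upward closed set splits at most one box on each diagonal, so it splits fewer than $2^{d+1}$ boxes. It is thus a disjoint union of at most $4\cdot2^d$ boxes of size $ab/4^d$ for each $d$, and at most $2a$ intervals of size at most $b/a$. The square roots of these sizes sum to $O(\sqrt n\log n)$.

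The grid has at most $n^2$ rectangles $X$, so Hoeffding's inequality gives
$$\mathbb E\max_X|X|^{-1/2}\Big|\sum_{x\in X}\epsilon_x\Big|=O(\sqrt{\log n}).$$
The regret on the grid is therefore $O(\sqrt n\log^{3/2}n)$. □

## D LEARNERS

This part proves the lattice properties of the bracket forecasters, then Theorem 3, and then the guarantees of the learners.

**Lemma 7 (Lattice Structure).** *On $\mathcal J(S)$, the function $G_t$ is supermodular and $p_t$ is nondecreasing.*

*Proof.* We use the four functions theorem (Ahlswede & Daykin, 1978; Karlin & Rinott, 1980). It states that if nonnegative functions on $\mathbb R^d$ satisfy $h_1(z)h_2(z')\le h_3(z\vee z')h_4(z\wedge z')$ for all $z,z'$, then $\int h_1\int h_2\le\int h_3\int h_4$. Its hypothesis follows here from four facts.

- If $f\in\mathcal B_J$ and $f'\in\mathcal B_{J'}$, then $f\vee f'\in\mathcal B_{J\cup J'}$ and $f\wedge f'\in\mathcal B_{J\cap J'}$.
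- $L_{t-1}(f)+L_{t-1}(f')=L_{t-1}(f\vee f')+L_{t-1}(f\wedge f')$.
- $\phi_f(z)\phi_{f'}(z')\le\phi_{f\vee f'}(z\vee z')\phi_{f\wedge f'}(z\wedge z')$, because $|\cdot|$ is convex.
- $k_b(v)k_{b'}(v')\le k_{b\vee b'}(v\vee v')k_{b\wedge b'}(v\wedge v')$, because $k_1/k_0$ is increasing.

Apply the first three facts to the maximizers in the integrands of $W_t$. The theorem gives $G_t(J)+G_t(J')\le G_t(J\cup J')+G_t(J\cap J')$. With the fourth fact it gives $A_t^1(J)A_t^0(J')\le A_t^1(J')A_t^0(J)$ for $J\subseteq J'$. So the ratio $A_t^1/A_t^0$ is nondecreasing, and hence so is $p_t$. □

*Proof of Theorem 3.* We first bound the curvature of $\Phi$, and then choose one anchor for each threshold of $p$. Write $u(\theta)=\nabla\Phi(\theta)$, abbreviate $u=u(\theta)$, and put $\bar s=\min\{s,1-s\}$ for a probability $s$.

*Curvature.* Condition on the noise of all chains except the one through $q$. The maximizer then meets that chain in $k$ elements with probability proportional to $e^{\varphi_k}$. Here $\varphi_k$ is the best score among such ideals, excluding that chain's noise. Adding a vector $a$ to $\theta$ changes all the $\varphi_k$ by amounts in one interval of length $\|a\|_1$. So $u_q$ and $1-u_q$ change by factors within $e^{\pm\|a\|_1}$. For $\|a\|_1\le1$ it follows that
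$$|u_q(\theta+a)-u_q|\le2\|a\|_1\bar u_q.$$
Now add the coordinates of $a$ one at a time, in order of decreasing $\bar u_q$, and integrate this bound along each segment. This gives
$$\Phi(\theta+a)-\Phi(\theta)-\langle a,u\rangle\le\sum_{q,q'}|a_q||a_{q'}|\min\{\bar u_q,\bar u_{q'}\}.$$
Since $\Psi(v)\le\Phi(\theta+a)-\langle\theta+a,v\rangle$, we obtain
$$\Delta(\theta,v)\ge\langle a,v-u\rangle-\sum_{q,q'}|a_q||a_{q'}|\min\{\bar u_q,\bar u_{q'}\}.\tag{10}$$

*Choice of anchors.* For $s\in[0,1]$ put $\zeta_v(s)=\mathbb P(p(J_v)>s)$, and define $\zeta_u$ in the same way. Then $\widehat p(v)-c=\int_0^1(\zeta_v-\zeta_u)$. Let $\mathcal A=\{s:\lambda(\zeta_v(s)-\zeta_u(s))>0\}$.

Suppose $\lambda>0$ and $s\in\mathcal A$. By monotonicity of $p$, the thresholds $\tau\in[0,1)$ with $p(\{v>\tau\})>s$ form the interval $[0,\zeta_v(s))$, and likewise for $u$. Hence
$$p(\{v\ge\zeta_v(s)\})>s\ge p(\{u>\zeta_u(s)\}).$$
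The first set is therefore not contained in the second. So some anchor $q=q(s)$ satisfies $u_q\le\zeta_u(s)<\zeta_v(s)\le v_q$. For $\lambda<0$, exchange $u$ and $v$ in this argument. The choice $q(s)$ can be made piecewise constant.

In both cases $d(s)=|v_{q(s)}-u_{q(s)}|$ satisfies
$$d(s)\ge|\zeta_v(s)-\zeta_u(s)|,\qquad\bar u_{q(s)}\le\bar\zeta_v(s)+d(s).$$
Apply (10) with $a=\lambda\int_{\mathcal A}e_{q(s)}\,ds$, where $e_q$ is the unit vector of $q$. This yields
$$\Delta(\theta,v)\ge(|\lambda|-2\lambda^2)\int_{\mathcal A}d(s)\,ds-\lambda^2\iint\min\{\bar\zeta_v(s),\bar\zeta_v(s')\}\,ds\,ds'.$$

We have $\bar\zeta_v(s)\le\mathbb P(|p(J_v)-c|\ge|s-c|)$, so the double integral is at most $4\mathbb E(p(J_v)-c)^2$. Also $|\lambda|-2\lambda^2\ge|\lambda|/2$, and $|\lambda|\int_{\mathcal A}d\ge\lambda(\widehat p(v)-c)$. The theorem follows. □

We use the following theorem of Lovász (1983), in its form for distributive lattices (Fujishige, 2005). If $G$ is supermodular on $\mathcal J(S)$, then $\widehat G$ is concave on $\mathcal O$. A supergradient at $v$ is the vector of increments of $G$ along any maximal chain of ideals that contains the superlevel sets of $v$.

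**Proposition 3 (Learning at a Fixed Resolution).** *Fix $K$ and $S$, and put $V_t=\inf_\theta\Upsilon_t(\theta)$. At every prefix of an admissible sequence of length $T$, the bracket learner has regret at most $(V_1+1)/\eta$ against $\mathcal F_K$. Moreover*
$$0\le V_1\le3\log|\mathcal J(S)|+\max_J\log\Omega_m(\mathcal B_J).$$

*Proof.* We show that $V_t$ decreases by the learner's scaled loss. By Lemma 7, the function
$$\mathcal L_t(\theta,v)=\Phi(\theta)-\langle\theta,v\rangle+\widehat G_t(v)$$
is convex in $\theta$ and concave in $v$. Its maximum over the compact set $\mathcal O$ is $\Upsilon_t(\theta)$. The minimax theorem gives $V_t=\max_{\mathcal O}(\Psi+\widehat G_t)$.

Fix $v\in\mathcal O$, and put $g=\ell'(\hat y_t,y_t)$ and $X=p_t(J_v)$. Use (1) with $\eta_0=64\eta$, and then Theorem 3 with $\lambda=-2\eta g$:
$$\eta\big(\ell(\hat y_t,y_t)-\mathbb E\ell(X,y_t)\big)\le\eta g(\hat y_t-\mathbb EX)-16\eta^2g^2\,\mathbb E(X-\hat y_t)^2\le\Delta(\theta_t,v).$$
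Lemma 2, applied in each bracket, gives $\widehat G_{t+1}(v)\le\widehat G_t(v)-\eta\mathbb E\ell(X,y_t)$. Combining the two inequalities,
$$\Psi(v)+\widehat G_{t+1}(v)+\eta\ell(\hat y_t,y_t)\le\mathcal L_t(\theta_t,v)\le V_t+1/T.$$
Maximizing over $v$ gives $V_{t+1}\le V_t-\eta\ell(\hat y_t,y_t)+1/T$.

Since $\Psi\ge0$ and the brackets cover $\mathcal F_K$, we have $V_{t+1}\ge\max_JG_{t+1}(J)\ge-\eta\min_{\mathcal F_K}L_t$. Telescoping proves the regret bound. Finally, $0\le\max_J G_1(J)\le V_1\le\Upsilon_1(0)$, and (3) applies. □

*Proof of Theorem 4.* We implement one bracket learner and then aggregate over resolutions. The budgets are truncated, so $|m|\le nT$. We use only $K\le2\sqrt T$, so $|S|\le2n\sqrt T$.

*Evaluating a bracket.* The logarithms of the integrands of $W_t$ and $A_t^b$ are maxima, over the polytope $\mathcal B_J$, of functions jointly concave in $(f,z)$. They are therefore concave in $z$ and computable by convex programming. They are $1$-Lipschitz in $\ell_1$, and they differ from $-\|z\|_1$ by $O(nT)$.

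Integrals of such functions can be approximated within a factor $e^{\pm\varepsilon}$, with failure probability $\delta'$, in time polynomial in $nT$, $1/\varepsilon$ and $\log(1/\delta')$ (Applegate & Kannan, 1991; Lovász & Vempala, 2006). So $G_t(J)$ and $p_t(J)$ are computable to any inverse-polynomial accuracy.

*Finding $\theta_t$.* Each $\theta_q$ is the difference of the scores of two ideals. By (3), $\Upsilon_t(\theta)\ge\|\theta\|_\infty+\min G_t$. Since $\Phi(0)$ and $|G_t|$ are $O(nT)$, the minimum of $\Upsilon_t$ is attained in a box of radius $O(nT)$.

On the product of this box with $\mathcal O$, the function $\mathcal L_t$ has a polynomial Lipschitz constant. The gradient $\nabla\Phi$ is estimated by averaging sampled maximizers, which can be drawn in finite precision by [A, Lemma 27]. A supergradient of $\widehat G_t$ takes $|S|+1$ evaluations of $G_t$. Projection onto $\mathcal O$ is a convex quadratic program.

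Run projected gradient descent in $\theta$ and ascent in $v$, with inverse-polynomial errors in the gradients. By the regret bound of Zinkevich (2003) for both players, the averaged iterates have duality gap at most $1/T$ after polynomially many steps. This gives $\theta_t$. Estimating $\mathcal L_t$ at the averaged iterates, with $\Phi$ estimated by sampling, also gives $V_t$ to within $2$.

*Predicting.* If $\|u-v\|_\infty\le\varepsilon$, then $\{v>\tau+\varepsilon\}\subseteq\{u>\tau\}$. So $\widehat p_t$ is $1$-Lipschitz in the sup norm. Evaluating it at an average of sampled maximizers takes at most $|S|+1$ evaluations of $p_t$, and gives $\hat y_t$ to within $1/T$. These errors add $O(1)$ to the regret. A union bound makes all numerical calls succeed with probability at least $1-\delta/2$.

*Aggregation.* For each $K=4^i\le2\sqrt T$, draw $O(\log(2T/\delta))$ independent anchor sets and keep the one with the smallest estimate of $V_1$. By Markov's inequality, with probability at least $1-\delta/2$ every retained set has $V_1\le2\mathbb EV_1+4$.

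Combine the resulting learners by exponential weights at rate $\eta_0$, with priors $1/((i+1)(i+2))$. Against each learner this costs at most $\eta_0^{-1}$ times the logarithm of its inverse prior (Cesa-Bianchi & Lugosi, 2006).

Fix $t\le T$. If $\Sigma_t=t$, then $R_t\le\Lambda t\lesssim R_t^*$. Otherwise take $K=4^i$ from Lemma 6 at horizon $t$. Since $\Sigma_t\ge\log2$, we have $K\le2\sqrt t$. Lemma 6 and Proposition 3 give $\mathbb EV_1\le3(\Sigma_t+D_t)$. Together with (2),
$$R_t\lesssim\Sigma_t+D_t+t/K^2+\log(1+t)\lesssim R_t^*,$$
where the last step uses Lemma 6 and Propositions 1 and 2. □

*Proof of Theorem 5.* We aggregate over dyadic budgets, and leave very large budgets to the learner of [A]. Put $M_0=\max\{2,n^4\}$. We use two results of [A]. Its Theorem 4 gives a horizon-free polynomial-time learner that, with probability $1-\delta/2$, has $R_T\lesssim r_{P,\infty}(T)$ for all $T$. Its Remark 3 gives $r_{P,\infty}(T)=\Theta(n\log T)$ for $T\ge M_0$.

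Run exponential weights with prior $\frac12$ on that learner. For each $2^i<2M_0$, put prior $1/(2(i+1)(i+2))$ on the learner of Theorem 4 with budget $2^i$ and horizon $n2^i$. These learners share the remaining failure probability $\delta/2$. Each predicts $\frac12$ once its budget is exceeded. All their horizons are polynomial in $n$.

Fix $T$ and put $M=M_T$, so that $M\le T\le nM$.

If $M\le M_0$, take $i$ with $M\le2^i<2M$. That learner has regret $O(r_{P,2^i}(T))$, and $r_{P,2^i}\le2r_{P,M}$ by Lemma 1(b). Its prior costs $O(\log(1+T))$, which is $O(r_{P,M}(T))$ by Proposition 1 and Theorem 1.

If $M>M_0$, then $T\le M^{5/4}$. A budget of $M$ is no constraint over $M$ rounds, so
$$r_{P,\infty}(T)\lesssim n\log M\lesssim R_M^*(P,\infty)=R_M^*(P,M)\lesssim r_{P,M}(M)\le r_{P,M}(T).$$
In this case the learner of [A] supplies the bound. □
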